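# CLONE-X: Near-optimal Black-box Explanations for Bounded-depth Lipschitz Graph Networks with Linearly Many Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-agnostic explainers for deep graph networks (DGNs) perturb the input graph and watch the score. They look for a small connected set of features that preserves the prediction, overturns it, or contains everything it depends on. We show that perturbation can need $2^{\Omega(n)}$ queries on $n$ features, even for a one-layer network. We then remove this barrier by letting a query contain several copies of a vertex.

Our explainer, CLONE-X, handles node-level networks of any width whose layers are Lipschitz functions of neighborhood averages. The depth $L$, the Lipschitz and message bounds, the number of edge types and the number $d$ of maskable features per vertex are fixed. On any graph, $n\cdot2^{O(d\varepsilon^{-2L})}$ queries predict the score under **all** $2^n$ masks to within $\varepsilon$. This gives near-optimal connected factual, counterfactual and approximate Markov blanket explanations, without a perfect map. On planar and bounded-treewidth graphs, for fixed $\varepsilon$, the factual and counterfactual explanations are found in near-linear time. The exponent $d\varepsilon^{-2L}$ is optimal for any black-box method. For finite-state networks of fixed depth, polynomially many queries determine the exact Markov blanket.

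## 1 INTRODUCTION

A DGN is often available only as a service that takes a graph and returns a score. Its user would like to know which vertices, and which features on them, are responsible for that score. Lv, Zhang and Chen [1] set out what such an explainer should offer. It should treat the model as a black box, accept heterogeneous graphs, select features vertex by vertex, and return a connected answer. It should also guarantee that nothing relevant was missed.

Their explainer, HENCE-X, obtains this guarantee from a perfect map, a connectivity assumption and correct independence tests. This leaves open how many queries a trustworthy explanation takes, and how close its factual and counterfactual effects are to the best possible. The same questions arise for other mask-based explainers [2, 3, 4, 5].

For example, consider a network that predicts a scholar's research area from a thousand papers. Each paper pushes the score slightly up or down. Under a random mask these pushes nearly cancel, and the score may not move at all. Hiding exactly the papers that push upward overturns the prediction, but the explainer never sees a hint of this. Now present a fictitious scholar who has a hundred copies each of ten of those papers. Each of the ten matters visibly, and all their masks can be tried. The network accepts this input because it shares its weights across vertices.

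Turning this observation into an explainer is challenging for three reasons. First, the hidden vectors are invisible and their dimension is unbounded. Second, a surrogate must be accurate on every mask, since optimization will seek out any mask on which it errs. Third, an accurate surrogate still has $2^n$ inputs to search.

In this paper we address all three. Fix the depth $L$, the Lipschitz and message bounds, the number of edge types, and the number $d$ of maskable features per vertex.

- **Linearly many queries suffice on every graph.** With $n\cdot2^{O(d\varepsilon^{-2L})}$ queries we approximate the score on all masks. This gives near-optimal explanations of all three kinds (Theorem 3.2 and Corollary 3.3).
- **A wide black box has a small surrogate.** For fixed $\varepsilon$, a constant number of queries per edge produces a surrogate in which every vertex has a constant number of states (Theorem 3.4). On planar and bounded-treewidth graphs, it gives near-optimal factual and counterfactual explanations in near-linear time (Theorem 3.5).
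- **These results cannot be substantially improved.** Without copies, exponentially many queries are needed. With arbitrary queries, $2^{\Omega(d\varepsilon^{-2L})}$ are needed. On general graphs the optimization is NP-hard (Section 4).

We also give an exact query bound for finite-state networks, which needs no Lipschitz condition (Theorem 3.6). The constants in our bounds are very large. The results describe what black-box explanation can achieve as graphs grow, and we report no experiments.

## 2 BACKGROUND AND DEFINITIONS

### 2.1 The Network to Be Explained

The input is a directed graph with typed vertices and $\rho$ edge types. An undirected edge is a pair of opposite edges. Let $N_e(v)$ be the in-neighbors of $v$ along edges of type $e$. The *tag* $\tau(v)$ consists of the type of $v$ and the degrees $|N_e(v)|$.

**Definition 2.1 (Lipschitz DGN).** *A DGN of depth $L$ computes a vector $h_v^0$ from the tag and features of $v$ by an arbitrary function. For $\ell=1,\dots,L$ it computes*

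$$
z_{v,e}^\ell=\frac1{|N_e(v)|}\sum_{u\in N_e(v)}M^\ell_{e,\tau(v),\tau(u)}(h_v^{\ell-1},h_u^{\ell-1}),\qquad
h_v^\ell=U^\ell_{\tau(v)}(h_v^{\ell-1},z^\ell_{v,1},\dots,z^\ell_{v,\rho}).
$$

*An empty average is zero. The last update takes values in $[0,1]$, and the score of a target $t$ is $h_t^L$. For $\Lambda\ge1$, the DGN is $\Lambda$-Lipschitz if the following holds for the tags occurring in the input. All messages have Euclidean norm at most $\Lambda$, and each $M$ and $U$ is $\Lambda$-Lipschitz in each argument.*

The dimensions are arbitrary and unknown to the explainer. The definition covers mean aggregation. It covers softmax attention with bounded Lipschitz logits and values: send the pair $(e^{\text{logit}}\cdot\text{value},\,e^{\text{logit}})$ and divide in the update. It covers sums when the degree times the Lipschitz constant of the update is bounded. It does not cover max aggregation in general.

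### 2.2 Criteria for an Explanation

The computational graph $G_t$ is induced by the vertices with a path of length at most $L$ to $t$. Let $N$ be its total number of vertices and edges. It carries $n\ge1$ maskable features, at most $d$ on each vertex.

A *mask* $m\in\{0,1\}^n$ sets to zero the features at which it vanishes. Write $m_v$ for its restriction to $v$ and $\phi(m)$ for the resulting score. A set $S$ of features is *connected* if the vertices carrying them, together with $t$, induce a connected undirected graph.

**Definition 2.2 (Effects and gap).** *For a set $S$ of features, let*

$$
F(S)=\phi(\mathbf 1_S),\qquad CF(S)=\phi(\mathbf 1)-\phi(\mathbf 1-\mathbf 1_S),\qquad
\operatorname{gap}(S)=\max_{m_S=m'_S}|\phi(m)-\phi(m')|.
$$

The first two are the factual and counterfactual effects of [1]. The gap is zero exactly when $S$ is a Markov blanket of the score under every distribution of masks. In general, it bounds what any change outside $S$ can do to the score.

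### 2.3 Two Kinds of Query

A *perturbation query* may overwrite features with arbitrary values, delete vertices, and add or delete edges. It may not duplicate a vertex or an edge, or change a type. Hard masks, soft feature masks and subgraph queries are all of this kind.

A *graph query* submits any directed graph with a target. We assume that the black box accepts graph queries, as an inductive message-passing model does. Ours are trees made of masked copies of input vertices. In running times, a query or an arithmetic operation counts as one step.

Unless displayed, dependence on $L,\Lambda,\rho,d$ and $\varepsilon\in(0,1)$ is absorbed into the constants. No constant depends on the graph, its degrees, or the width of the network.

## 3 THE PROPOSED EXPLAINER

CLONE-X has three components. Sample generation replaces the input by small random trees. The surrogate network summarizes each vertex by a few synthetic variables. A dynamic program then optimizes over the surrogate. All proofs are in Section 7.

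### 3.1 Sample Generation

Put

$$
\Gamma=L(3\rho\Lambda^2)^L,\qquad s=\lceil(2\Gamma/\varepsilon)^2\rceil,\qquad b=\rho s,\qquad r=1+b+\dots+b^L,\qquad B=2^{dr}.
$$

Each vertex $v$ receives at most $b$ numbered *slots*. Slot $i$ has an edge type, a multiplicity and a distribution $P_{v,i}$ on in-neighbors. For each edge type $e$, with $D=|N_e(v)|$, the slots are as follows.

- If $D\le s$, each neighbor has its own slot, of multiplicity one.
- If $D>s$, there are $s$ slots, each uniform on $N_e(v)$. Their multiplicities are $\lfloor D/s\rfloor$ or $\lceil D/s\rceil$ and sum to $D$.

**Definition 3.1 (Clone tree).** *Start with a copy of $t$. Each copy of a vertex $v$ at depth less than $L$ fills each slot $i$ with a copy of an independent draw from $P_{v,i}$. The result is a random clone tree. Its nodes occupy some of the $r$ positions of the complete $b$-ary tree of depth $L$. A labeling assigns a $d$-bit local mask to each position.*

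There are $B$ labelings, and unused bits are ignored. Two copies of one vertex may have different labels. A mask $m$ induces the labeled tree $T^m$, in which every copy of $v$ has label $m_v$.

To query a labeled tree, repeat the subtree in each slot according to its multiplicity, and direct all edges toward the root. Give the copies at depth $L$ dummy in-neighbors to restore their degrees. Every copy then has the tag of its original. The dummies are too far away to affect the score in any other way.

**Lemma 3.1.** *For a $\Lambda$-Lipschitz DGN and every mask $m$, we have $\mathbb E_T|\phi(T^m)-\phi(m)|\le\varepsilon/2$.*

The law of $T$ depends on neither the mask nor the weights of the network. Hence one collection of trees can serve all masks.

**Theorem 3.2.** *Let the DGN be $\Lambda$-Lipschitz and the graph arbitrary. Draw $Q=\lceil2(n\ln2+\ln20)/\varepsilon^2\rceil$ independent clone trees and query all their labelings. With probability at least $0.9$,*

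$$
\Big|\frac1Q\sum_{i=1}^Q\phi(T_i^m)-\phi(m)\Big|\le\varepsilon\quad\text{for all }m\in\{0,1\}^n.
$$

*For fixed $L,\Lambda,\rho$, this uses $n\cdot2^{O(d\varepsilon^{-2L})}$ non-adaptive queries.*

**Corollary 3.3.** *On the event of Theorem 3.2, exhaustive search with no further queries gives the following.*

1. *For each budget $k$, a connected set of at most $k$ features whose factual effect is within $2\varepsilon$ of the best among such sets. The same holds for the counterfactual effect.*
2. *For each $\eta\ge0$ such that some connected set has gap at most $\eta$, a connected set that is no larger than the smallest such set and has gap at most $\eta+4\varepsilon$.*

### 3.2 Surrogate Network

The average in Theorem 3.2 couples distant vertices, which makes it hard to optimize. We therefore build a second surrogate that follows the edges of $G_t$. HENCE-X gives each vertex a synthetic variable encoding that vertex's own features. Our synthetic variables encode what its neighborhood can do to the score.

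Put $\delta=\varepsilon/(160rB)$, $R=\lceil(8B^2/\delta)^2\rceil$ and $J=RB$. Choose an integer $W$ with

$$
2J\lceil1/\delta\rceil^Je^{-2W\delta^2}\le\delta. \tag{1}
$$

List the non-root positions as $a_1,\dots,a_{r-1}$, deepest first. We define tree distributions $\mathcal P_0,\dots,\mathcal P_{r-1}$, where $\mathcal P_0$ is the law of the clone tree.

The distribution $\mathcal P_j$ generates a tree from the root as before, with one change. To fill a position $a\in\{a_1,\dots,a_j\}$ below a copy of $v$, it attaches a uniformly random entry of a *dictionary* $\mathcal D_{v,a}$. Each entry is an entire subtree.

At stage $j$, write $a=a_j=(a^-,i)$, where $a^-$ is the parent position and $i$ is the slot. Let $p_a(v)$ be the probability under $\mathcal P_{j-1}$ that $a^-$ holds $v$ and $v$ has a slot $i$. For each $v$ with $p_a(v)>0$, perform three steps.

**Step 1. Building the dictionary.** Let $\mu_{v,a}$ be the law of the subtree at $a$ under $\mathcal P_{j-1}$, given $v$ at $a^-$. The dictionary $\mathcal D_{v,a}$ consists of $W$ independent draws from $\mu_{v,a}$.

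**Step 2. Drawing the probes.** A *context* is a tree with the subtree at $a$ removed. Independently of the dictionary, draw $R$ contexts $C_1,\dots,C_R$ from $\mathcal P_{j-1}$, given $v$ at $a^-$. Write $C^\lambda[T]$ for the context $C$ with labeling $\lambda$ and the labeled subtree $T$ inserted. The *signature* of $T$ is

$$
\operatorname{sig}_{v,a}(T)=\big(\phi(C_l^\lambda[T])\big)_{l,\lambda}\in[0,1]^J.
$$

The signature of a distribution on labeled subtrees is the mean of their signatures.

**Step 3. Introducing the synthetic variable.** The variable $\sigma_{v,a}$ chooses a labeling for each entry of $\mathcal D_{v,a}$. It has at most $B^W$ values. The signature of a value is the average signature of the entries so labeled.

The realization rule is as follows. Take a copy of $u$ with label $m_u$. If $a$ has depth less than $L$, fill each slot $i'$ of this copy with an independent uniform entry of $\mathcal D_{u,(a,i')}$, labeled by $\sigma_{u,(a,i')}$. Let $y_{u,v,a}$ be the mean of $\operatorname{sig}_{v,a}$ on this random subtree. It depends only on $m_u$ and the synthetic variables of $u$ at positions deeper than $a$. Put

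$$
Z_{v,a}=\sum_uP_{v,i}(u)\,y_{u,v,a}. \tag{2}
$$

**Definition 3.2 (Run).** *A run on a mask $m$ is an assignment of all synthetic variables with the following property. For each $(v,a)$ there is a vector $\tilde Z_{v,a}$ with $\|\tilde Z_{v,a}-Z_{v,a}\|_\infty\le2\delta$, and $\sigma_{v,a}$ is a value whose signature is nearest to $\tilde Z_{v,a}$ in the maximum norm.*

*The output of the run is the mean score of the tree whose root has label $m_t$ and whose slots are filled from the labeled dictionaries of $t$.*

Thus the surrogate is itself a message-passing network. It has a constant number of states per vertex and adds vectors of constant dimension. The slack $2\delta$ allows these sums to be rounded.

**Theorem 3.4.** *For a $\Lambda$-Lipschitz DGN on any graph, the surrogate can be built with $O(N)$ non-adaptive queries in $O(N\log N)$ time. With probability at least $0.9$, every run on every mask $m$ has output within $\varepsilon$ of $\phi(m)$.*

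### 3.3 Factual, Counterfactual and Blanket Explanations

Algorithm 1 summarizes the explainer.

```
Algorithm 1: CLONE-X
Input: black-box DGN, target t, graph G_t, accuracy ε, budget k
1  for each non-root position a, deepest first, and each v with p_a(v) > 0:
2      draw the dictionary and the probes of (v, a)
3  query the trees needed to tabulate all signatures and the output
4  compute a tree decomposition of G_t of logarithmic depth
5  for each output value, find a smallest connected set attaining it,
       by dynamic programming with rounded sums
6  return the best of these sets among those of size at most k
```

**Theorem 3.5.** *Suppose that $G_t$ has bounded treewidth. This holds in particular when the input graph is planar. On the event of Theorem 3.4, the following can be computed with no further queries.*

1. *In time $N(\log N)^{O(1)}$, factual and counterfactual explanations with the guarantee of Corollary 3.3(1), for any given budget $k$.*
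2. *In the same time, the gap of any given set, to within $2\varepsilon$.*
3. *In time $2^{(\log N)^{O(1)}}$, a blanket with the guarantee of Corollary 3.3(2).*

*The exponents of $\log N$ depend on the treewidth and on $L,\Lambda,\rho,d,\varepsilon$.*

The budget and the connectivity requirement are met exactly, and $k$ may be as large as $n$. Part 2 can audit the completeness of an explanation produced by any other method.

### 3.4 Exact Blankets for Finite-state Networks

HENCE-X describes aggregation by a commutative and associative operator, following Zhang and Poole [6]. For networks with finitely many states, this property is enough.

Call a DGN *$q$-state*, for $q\ge2$, if the hidden states of each layer range over at most $q$ values, and its messages lie in a commutative monoid of at most $q$ elements. A vertex combines all incoming messages by the monoid operation. The encoder, messages and updates may depend on types but not directly on degrees, and they are otherwise arbitrary. The explainer does not know the operation.

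**Theorem 3.6.** *Fix $q,L,\rho$. There is a set of $(N2^d)^{O(1)}$ graph queries, depending only on the input, whose answers determine $\phi(m)$ exactly for every mask $m$ and every $q$-state DGN of depth $L$. In particular, they determine the smallest set of gap zero and all optimal explanations.*

This theorem bounds queries only. Its exponent is $O((2L\log_2q)^L)$.

## 4 LOWER BOUNDS

In this section, an explainer may be adaptive and randomized. It must succeed with probability at least $1/2$ on every network in the class. The budget is $k=n$. Each result is stated for one effect, and holds for the other on replacing $\phi$ by $1-\phi$.

### 4.1 Copies Are Necessary

**Theorem 4.1.** *Consider $8$-Lipschitz networks of depth one and width one, on a star whose $n$ leaves have distinct types and one feature each. An explainer that uses only perturbation queries needs at least $\frac12e^{n/128}-3$ of them to get within $1/2$ of the best counterfactual effect. This holds even if each answer includes the gradient with respect to the features.*

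Theorems 3.2 and 3.5 solve the same instances with $O(n)$ queries.

### 4.2 The Query Bound Is Tight in Each Factor

**Theorem 4.2.**

1. *Fix $L$ and $\Lambda\ge12L+1$. For every $d\ge1$ and all small enough $\varepsilon$, getting within $2\varepsilon$ of the best factual effect requires $2^{\Omega(d\varepsilon^{-2L})}$ graph queries. This holds on trees with one edge type, and with exact answers.*
2. *If answers have $c$ bits of precision, getting within $1/16$ of the best factual effect requires $\Omega(n/c)$ graph queries, even at depth one.*

The two parts match the two factors in Theorem 3.2 separately. We do not claim their product as a lower bound.

### 4.3 Efficient Search Needs a Restriction on the Graph

**Proposition 4.3.** *On general graphs, it is NP-hard to get within any constant smaller than $1/8$ of the best factual effect. This holds for one fixed, known $3$-Lipschitz network with $L=\rho=2$ and $d=1$.*

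## 5 RELATED WORK

**Explaining DGNs.** GNNExplainer [3] and CF² [5] optimize soft masks, and SubgraphX [4] searches over subgraphs. The complexity of formal sufficient reasons and counterfactuals for a given network is studied in [7]. For general black boxes, Blanc, Lange and Tan [8] find short certificates with guarantees under the uniform distribution. Blanc, Koch, Lange and Tan [9] find optimal counterfactuals of monotone models, with a number of queries exponential in the size of the counterfactual. We know of no earlier approximation scheme for optimal DGN explanations whose cost is independent of the width and allows explanations of arbitrary size.

**CLONE-X *vs.* HENCE-X and PGM-Explainer.** These explainers [1, 2] seek a Markov blanket through independence tests on perturbed inputs. By Theorem 4.1, no choice of tests makes perturbation query-efficient for near-optimal explanation in the worst case. CLONE-X needs no perfect map, and it does not assume that the relevant vertices are connected. In exchange, it assumes message passing, graph queries, and either Lipschitz layers or finitely many states.

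**CLONE-X *vs.* sampling methods.** Neighbor sampling comes from GraphSAGE [10]. Sato, Yamada and Kashima [11] proved that a sample of constant size approximates one embedding. Lemma 3.1 is a degree-preserving version of their argument, and we do not claim its idea. Sampling a few variables and trying all their values is the approach to dense constraint problems in [12, 13]. Theorem 3.4 adapts it to nested averages on graphs that may be sparse.

Describing a subtree by its behavior in contexts follows automata learning [14]. Rounding sums along a shallow tree decomposition follows Lampis [15]. The exchange argument for Theorem 3.6 is a monoid version of one by Eisenbrand and Shmonin [16].

## 6 CONCLUSION

Explainers that only perturb their input can need exponentially many queries. For Lipschitz DGNs with the fixed parameters of Section 2, copying vertices reduces this to linearly many, with a guarantee for every mask. On planar and bounded-treewidth graphs, near-optimal connected factual and counterfactual explanations follow in near-linear time. The steep dependence on accuracy and depth is unavoidable in this model, so practical versions will need further assumptions on the network.

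## 7 SUPPLEMENTARY MATERIALS

### 7.1 Cited Results

Besides Hoeffding's inequality, we use three facts.

**Fact 7.1 (Symmetrization and contraction [17]).** *Let $C,C_1,\dots,C_R$ be independent and identically distributed, and let $\xi_1,\dots,\xi_R$ be independent fair signs. For any bounded family $\mathcal G$ of real functions,*

$$
\mathbb E\sup_{g\in\mathcal G}\Big|\mathbb E_C|g(C)|-\frac1R\sum_l|g(C_l)|\Big|
\le4\,\mathbb E\sup_{g\in\mathcal G}\Big|\frac1R\sum_l\xi_lg(C_l)\Big|.
$$

**Fact 7.2 ([18, 19]).** *For fixed $w$, a graph of size $N$ and treewidth $w$ has a rooted binary tree decomposition of width at most $3w+2$, depth $O(\log N)$ and size $O(N)$. It can be computed in $O(N)$ time. A planar graph of radius $L$ has treewidth at most $3L+1$.*

**Fact 7.3 ([20]).** *For each $\gamma>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a $7/8+\gamma$ fraction of the clauses can be satisfied.*

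### 7.2 Proofs for Section 3

**Proof of Lemma 3.1.** Fix $m$. Clone trees can be rooted at any vertex $v$ and grown to any height. Let $E_\ell$ be the largest value of $\mathbb E\|\tilde h^\ell-h_v^\ell\|$ over all $v$ and all heights at least $\ell$. Here $\tilde h^\ell$ is the state of the root of the tree labeled by $m$, and $h_v^\ell$ is the true state under $m$. Tags are preserved, so $E_0=0$.

Consider one edge type at layer $\ell$, with degree $D$. The root averages its slots with weights $w_i$ equal to their multiplicities divided by $D$.

Suppose first that each slot sent the true message of the neighbor drawn for it. If $D\le s$, the average would be exact. Otherwise it would be an unbiased weighted average of independent vectors of norm at most $\Lambda$, with $w_i\le2/s$. Its mean squared error would be at most $\Lambda^2\sum_iw_i^2\le2\Lambda^2/s$.

Now replace the true states of sender and receiver by their states in the tree. This changes the average by at most $2\Lambda E_{\ell-1}$ in expectation. Therefore

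$$
E_\ell\le\Lambda E_{\ell-1}+\rho\Lambda\big(2\Lambda E_{\ell-1}+\Lambda\sqrt{2/s}\big)\le3\rho\Lambda^2\big(E_{\ell-1}+s^{-1/2}\big).
$$

It follows that $E_L\le\Gamma/\sqrt s\le\varepsilon/2$. □

**Proof of Theorem 3.2.** For a fixed mask, Hoeffding's inequality shows that the average differs from $\mathbb E\phi(T^m)$ by more than $\varepsilon/2$ with probability at most $2e^{-Q\varepsilon^2/2}\le2^{-n}/10$. Take a union bound over the masks and apply Lemma 3.1. There are at most $QB$ queries, and $r=O(\varepsilon^{-2L})$. □

**Proof of Corollary 3.3.** An optimizer of a uniform $\varepsilon$-approximation loses at most $2\varepsilon$, which gives part 1. For part 2, the true and approximate gaps of any set differ by at most $2\varepsilon$. Return a smallest connected set whose approximate gap is at most $\eta+2\varepsilon$. □

**Proof of Theorem 3.4.** Fix a stage $j$, the position $a=a_j$ and a vertex $v$ with $p_a(v)>0$. Condition on all earlier stages.

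Let $\Pi$ be the set of all distributions on labeled subtrees whose unlabeled marginal is $\mu_{v,a}$. Let $\Pi'$ be the corresponding set for the uniform distribution on the entries of $\mathcal D_{v,a}$. Every value of $\sigma_{v,a}$ defines a member of $\Pi'$.

*The dictionary covers all signatures.* Condition on the probes. Divide $[0,1]^J$ into $\lceil1/\delta\rceil^J$ cubes of side at most $\delta$. For each cube containing the signature of some member of $\Pi$, choose one such member $\pi$.

Label the dictionary entries independently, using the conditional law of the labeling under $\pi$. The labeled entries are then independent draws from $\pi$. Their average signature is within $\delta$ of that of $\pi$, except with probability $2Je^{-2W\delta^2}$. By (1) and a union bound, the following event has probability at least $1-\delta$:

$$
\mathcal C_{v,a}:\quad\text{each signature from }\Pi\text{ is within }2\delta\text{ of the signature of some value of }\sigma_{v,a}.
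$$

*The probes control the other contexts.* Now condition on the dictionary instead. For $\pi\in\Pi$ and $\pi'\in\Pi'$, put

$$
g^\lambda_{\pi,\pi'}(C)=\mathbb E_{T\sim\pi}\phi(C^\lambda[T])-\mathbb E_{T\sim\pi'}\phi(C^\lambda[T]).
$$

With $C$ a fresh context drawn as in Step 2, define

$$
X_{v,a}=\sum_\lambda\sup_{\pi,\pi'}\Big|\mathbb E_C|g^\lambda_{\pi,\pi'}(C)|-\frac1R\sum_l|g^\lambda_{\pi,\pi'}(C_l)|\Big|.
$$

Fix $\lambda$, and let $\kappa$ range over the labelings of the subtree. All members of $\Pi$ have the same unlabeled marginal, so

$$
\sup_{\pi\in\Pi}\Big|\frac1R\sum_l\xi_l\,\mathbb E_{T\sim\pi}\phi(C_l^\lambda[T])\Big|
\le\mathbb E_{T\sim\mu_{v,a}}\sum_\kappa\Big|\frac1R\sum_l\xi_l\,\phi(C_l^\lambda[T^\kappa])\Big|.
$$

Scores lie in $[0,1]$, so the right side has expectation at most $B/\sqrt R$. The same bound holds for $\Pi'$. Applying Fact 7.1 and summing over $\lambda$ gives

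$$
\mathbb EX_{v,a}\le8B^2/\sqrt R\le\delta.
$$

Neither $\mathcal C_{v,a}$ nor $X_{v,a}$ depends on a mask or a run.

*Replacing one position at a time.* Fix any mask $m$ and any run on it. In a tree drawn from $\mathcal P_j$, label the dictionary entries according to the run and all other copies according to $m$. Let $\Phi_j$ be the expected score. Then $\Phi_0=\mathbb E\phi(T^m)$, and $\Phi_{r-1}$ is the output of the run.

The processes $\mathcal P_{j-1}$ and $\mathcal P_j$ differ only in how they fill $a=a_j$. The ancestors of $a$ come later in the order, so neither process takes them from a dictionary. Given $v$ at $a^-$, the labeled context has the same law in both processes and is independent of the labeled subtree at $a$.

Under $\mathcal P_{j-1}$, that subtree has a law $\pi\in\Pi$, whose signature is $Z_{v,a}$ by (2). Under $\mathcal P_j$, it has the law $\pi'\in\Pi'$ defined by $\sigma_{v,a}$.

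On $\mathcal C_{v,a}$, some value has signature within $4\delta$ of $\tilde Z_{v,a}$. Hence the signatures of $\pi$ and $\pi'$ differ by at most $6\delta$. The two conditional expected scores therefore differ by at most

$$
\mathbb E_C\sum_\lambda|g^\lambda_{\pi,\pi'}(C)|\le6\delta B+X_{v,a}.
$$

Off $\mathcal C_{v,a}$, they differ by at most 1. Summing over the stages,

$$
|\Phi_{r-1}-\Phi_0|\le\sum_a\sum_vp_a(v)\big(6\delta B+X_{v,a}+\mathbf 1[\mathcal C_{v,a}\text{ fails}]\big).
$$

The right side is the same for all masks and runs. The numbers $p_a(v)$ depend only on the graph and satisfy $\sum_vp_a(v)\le1$. So the right side has expectation at most $8rB\delta=\varepsilon/20$. By Markov's inequality, it is at most $\varepsilon/2$ with probability at least $0.9$. Lemma 3.1 completes the error bound.

*Cost.* For one edge and one position, tabulating $y_{u,v,a}$ takes at most $W^bBJ$ queries. The signatures of the values of $\sigma_{v,a}$, and the output table, take constantly many queries each. No query depends on an earlier answer.

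The vertices on the path from the root to $a^-$ form a Markov chain. Its forward probabilities take $O(N)$ time to compute. A path conditioned on ending at $v$ can then be sampled backward in $O(\log N)$ time, and the rest of a context is sampled forward. The total time is $O(N\log N)$. □

**Proof of Theorem 3.5.** The graph $G_t$ has radius at most $L$, so the planar case follows from Fact 7.2. Take the decomposition given by that fact, with $H=O(\log N)$ levels. Add $t$ to every bag, and assign each edge to one bag containing both its ends.

The *configuration* of $v$ consists of $m_v$ and all the variables $\sigma_{v,a}$. It has constantly many values.

*Rounded sums.* Each coordinate of (2) is at most 1. It is a sum of nonnegative terms, at most one per edge into $v$, and each term is determined by the configuration of the sender.

Discard the terms smaller than $\delta/N$. Then move upward through the bags containing $v$. At each bag, add the values passed up by its children and the terms assigned to it. Round a nonzero result down to a power of $1-\delta/H$. Let $\tilde Z_{v,a}$ be the result at the top bag containing $v$.

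Discarding loses at most $\delta$. Rounding loses at most $1-(1-\delta/H)^H\le\delta$. Each rounded partial sum takes one of $O(\log^2N)$ values.

Require $\sigma_{v,a}$ to be the value with signature nearest to $\tilde Z_{v,a}$, under a fixed rule for ties. The vector $\tilde Z_{v,a}$ depends only on the mask and on deeper positions. So each mask $m$ has exactly one assignment meeting these requirements, and that assignment is a run. Its output $\tilde\phi(m)$ is within $\varepsilon$ of $\phi(m)$ and is determined by the configuration of $t$.

*Records.* A *record* at a bag lists the configurations and rounded partial sums of its vertices. There are $(\log N)^{O(1)}$ records per bag. A record is *realizable* if it arises from configurations of the vertices in or below the bag that meet the requirement at every vertex occurring only below it.

The realizable records can be computed from the leaves upward. At a bag, try all its configurations together with all compatible realizable records of its children. Check the requirements of the vertices that have just left, and add and round the sums of the others. At the root, check the remaining requirements. This takes $(\log N)^{O(1)}$ time per bag.

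*Part 1.* For the factual effect, take $m=\mathbf 1_S$. Call $t$ and the vertices carrying features of $S$ *selected*. Extend each record by the partition of the selected vertices of the bag into components, using the edges processed so far. Reject a record when a component loses its last vertex in the bag. At the root, require a single component.

With each record, store the least number of selected features on the vertices that have left, and a pointer to a choice attaining it. At the root we obtain, for each attainable value of $\tilde\phi$, a smallest connected set attaining it. This maximizes $\tilde\phi$ exactly under the budget, and so loses at most $2\varepsilon$ for $\phi$. For the counterfactual effect, take $m=\mathbf 1-\mathbf 1_S$ and minimize.

*Part 2.* Use pairs of records, allowing only pairs of local masks that agree on the given set. This finds all attainable pairs $(\tilde\phi(m),\tilde\phi(m'))$, and hence the gap for $\tilde\phi$. It is within $2\varepsilon$ of the true gap.

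*Part 3.* For a choice of $S$ in and below a bag, keep three items:

- its restriction to the bag;
- its component partition;
- the set of all record pairs realizable by masks that agree on it.

These items are determined by the corresponding items at the children and the choice of $S$ on the bag. They take $2^{(\log N)^{O(1)}}$ values. Store a smallest choice for each value. At the root, return a smallest connected set whose gap for $\tilde\phi$ is at most $\eta+2\varepsilon$, and argue as in Corollary 3.3. □

**Proof of Theorem 3.6.** We first show that, in a commutative monoid with at most $K$ elements, any product $g_1\cdots g_p$ equals a product $\prod_ig_i^{c_i}$ with all $c_i<K$ and at most $\log_2K$ nonzero exponents.

Choose the lexicographically least $c\in\mathbb N^p$ that represents the product. If $c_i\ge K$, two of $g_i^0,\dots,g_i^K$ coincide, and $c_i$ can be lowered. If the support of $c$ has more than $\log_2K$ elements, two distinct subsets $A,A'$ of it have equal products. Say that $\mathbf 1_{A'}$ precedes $\mathbf 1_A$. Then $c-\mathbf 1_A+\mathbf 1_{A'}$ is a smaller representation. Both cases contradict the choice of $c$.

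Put $K=q^{2L}$. Let $\mathcal T_0$ consist of the masked copies of vertices of $G_t$. Let $\mathcal T_h$ consist of such copies with at most $\log_2K$ slots, each holding an edge type, a multiplicity below $K$ and a member of $\mathcal T_{h-1}$. We query all of $\mathcal T_L$. Each tree has $O((2L\log_2q)^L)$ positions, with at most $N2^d\rho K+1$ choices per position. This gives the stated bound.

Suppose two $q$-state networks agree on $\mathcal T_L$. Run them side by side as one network, with at most $q^2$ states and messages per layer. Fix a mask. We claim that each $v$ within distance $L-h$ of $t$ has a tree in $\mathcal T_h$, rooted at a copy of $v$, whose root has the same states as $v$ at layers $0,\dots,h$.

The case $h=0$ is immediate. For the induction step, associate with each edge into $v$ the tuple of its messages at layers $1,\dots,h$. These tuples lie in a product monoid with at most $K$ elements. Apply the first paragraph to their product. Attach the trees of the surviving neighbors, with the resulting multiplicities.

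If the root has the correct state at layer $\ell-1$, each slot sends its correct message at layer $\ell$. The combined message is then correct, and so is the state at layer $\ell$. This proves the claim.

Taking $v=t$ and $h=L$, we get one member of $\mathcal T_L$ on which each network has the same score as on the masked input. Hence the two networks agree on every mask. □

### 7.3 Proofs for Section 4

In the query lower bounds we choose the network at random, so we may fix the explainer's coins. Write $[x]_0^c$ for $x$ clipped to $[0,c]$.

**Proof of Theorem 4.1.** Each leaf has one feature, equal to 1, and the target has none. Choose independent fair signs $w_u$. A leaf of type $u$ with feature $x_u$ sends $w_u[x_u]_0^1$, and the target sends zero. The network sums the incoming messages and returns

$$
\phi=1-\Big[\frac8n\sum_uw_u[x_u]_0^1-1\Big]_0^1.
$$

On the input graph, this is an $8$-Lipschitz function of the mean message.

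In a perturbation query, the sum has the form $\sum_uw_uc_u$, where $c\in[0,1]^n$ is determined by the query. By Hoeffding's inequality, it reaches $n/8$ with probability at most $e^{-n/128}$. If it stays below $n/8$, the score is 1 and the gradient is zero.

Run the explainer with the answer 1 and gradient zero throughout. This fixes its $Q$ queries and its output. Consider these queries, the unmasked input, and the mask used to evaluate the output. Except with probability $(Q+2)e^{-n/128}$, all of their sums are below $n/8$. In that case the simulated run is the true run, and the output has effect zero.

Except with probability $e^{-n/8}$, at least $n/4$ signs are positive. Masking the negative leaves then gives score zero, so the best effect is 1. The success probability is therefore at most $(Q+3)e^{-n/128}$. □

**Proof of Theorem 4.2.** *Part 1.* Put

$$
\beta=\frac1{12L},\qquad\Delta=\Big\lfloor\Big(\frac\beta{4\varepsilon}\Big)^2\Big\rfloor,\qquad\alpha=\frac\beta{\sqrt\Delta}\ge4\varepsilon.
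$$

The input is a complete $\Delta$-ary tree of depth $L$, directed toward its root $t$. Every vertex has its own type and $d$ features equal to 1. Each of the $K=\Delta^L$ leaves $u$ has an independent uniform password $p_u\in\{0,1\}^d$. For an internal vertex $v$, let $\nu_v$ be the uniform distribution on the types of its children.

*The network.* A state consists of the one-hot vector of the vertex's type and an *activity* in $[0,\alpha]$. The initial activity is $\alpha$ if the type is a leaf $u$ and the features equal $p_u$. Otherwise it is zero. A message is the sender's state, projected onto the ball of radius 2, which leaves all actual states unchanged.

The mean message is thus a distribution $\nu$ on types together with a mean activity $\bar a$. At layer $\ell$, a vertex whose type $v$ has height $\ell$ sets its activity to

$$
\Big[\alpha-\frac{\alpha-\bar a}\beta-\|\nu-\nu_v\|_2\Big]_0^\alpha. \tag{3}
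$$

All other vertices set it to zero. The score is the final activity. This network is $(12L+1)$-Lipschitz.

Select all features on the internal vertices and the support of each password. This set is connected and has factual effect $\alpha>2\varepsilon$. A successful explainer must therefore find a mask with positive score.

*One query rarely has positive score.* Fix any query graph. Call a vertex *$0$-balanced* if its type is a leaf. For $\ell\ge1$, call it *$\ell$-balanced* if it has in-neighbors, its type $v$ has height $\ell$, and $\|\nu-\nu_v\|_2<\alpha$. In that case, the total variation distance between $\nu$ and $\nu_v$ is

$$
\sum_{u\text{ child of }v}(\nu_v(u)-\nu(u))_+\le\sqrt\Delta\,\alpha=\beta.
$$

Walk $L$ steps from the target, each to a uniform in-neighbor. Kill the walk if, for some $j\in\{0,\dots,L\}$, its vertex after $j$ steps is not $(L-j)$-balanced. Let $\omega(u,x)$ be the probability that it survives and ends at a vertex of type $u$ with features $x$. Put $\omega(u)=\sum_x\omega(u,x)$. These numbers do not depend on the passwords.

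Couple this walk with a uniform walk down the input tree. While the walk is alive and the two types agree, they separate with probability at most $\beta$ per step. Hence

$$
\sum_{u\in A}\omega(u)\le|A|/K+L\beta\quad\text{for every set }A\text{ of leaves}. \tag{4}
$$

By (3), a vertex with positive activity at layer $\ell\ge1$ is $\ell$-balanced. Moreover, more than a $1-\beta$ fraction of its in-neighbors have positive activity at layer $\ell-1$. A positive score therefore implies

$$
\sum_u\omega(u,p_u)\ge(1-\beta)^L\ge1-L\beta.
$$

Assume this, and let $A=\{u:\omega(u,p_u)>\omega(u)/2\}$. Then

$$
\sum_{u\notin A}\omega(u,p_u)\le\sum_u\big(\omega(u)-\omega(u,p_u)\big)\le L\beta.
$$

So $\sum_{u\in A}\omega(u)\ge1-2L\beta$, and (4) gives $|A|\ge(1-3L\beta)K=3K/4$.

For each leaf, at most one password puts it in $A$. The leaves thus belong to $A$ independently, each with probability at most $2^{-d}$. For $d=1$, Hoeffding's inequality bounds the probability that $|A|\ge3K/4$ by $e^{-K/8}$. For $d\ge2$, a union bound gives $2^K2^{-3dK/4}\le2^{-dK/4}$. In both cases, the query has positive score with probability at most $2^{-dK/8}$.

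*Many queries.* Run the explainer with all answers zero, and count the mask of its output as one more query. It can succeed only if one of these $Q+1$ queries has positive score. Hence $Q+1\ge\frac12\,2^{dK/8}$, where $K=\Theta(\varepsilon^{-2L})$.

*Part 2.* On the star of Theorem 4.1, use the score $\phi(m)=\frac12+\frac1{2n}\sum_uw_um_u$. A set within $1/16$ of the optimum differs from $\{u:w_u=1\}$ in at most $n/8$ places. So each output succeeds for at most $2^{0.55n}$ sign vectors. With $Q$ answers of $c$ bits there are at most $2^{cQ}$ outputs. Success on half of the sign vectors requires $cQ\ge0.45n-1$. □

**Proof of Proposition 4.3.** Given a 3-CNF formula, create a vertex for each variable and each clause, each with one feature equal to 1. Join variables to their clauses, using one edge type for positive occurrences and the other for negative ones. Join every clause to $t$.

In layer 1, a clause computes the minimum of 1 and its number of true literals, reading the masked variable features as an assignment. This is a $3$-Lipschitz function of its two mean messages. In layer 2, the target averages these values.

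The clause features are ignored by the network, and selecting all of them makes any set of variable features connected. The best factual effect is therefore the largest fraction of clauses that can be satisfied. Fact 7.3 completes the proof. □
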